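Claude

*Autonomous unpublished manuscript*

UDC 519.85

# The optimal number of user responses for resource allocation in a computer network

**Abstract.** A network with $m$ links is shared by $n$ users, whose concave utilities are observed only through the rates they request at given prices. We determine, up to an absolute constant factor, how many such responses are needed to find an $\varepsilon$-optimal allocation. Let $m\le n$, let rates be at most $X$, let the optimal prices have norm at most $R$, and let $\varepsilon/(RX)$ be below an absolute constant. Then the answer is
$$\Theta\left(\frac{n\ln(nRX/\varepsilon)}{\ln(2n/m)}\right).$$
The upper bound is attained by a randomized primal-dual method that needs neither smoothness nor strong concavity and certifies its output. If $m\le n^{0.99}$, it reaches any fixed polynomial accuracy with a constant average number of responses per user. Every deterministic method needs $\Omega(n\ln(nRX/\varepsilon))$ responses. The results concern oracle complexity: the method uses a coordinator whose computation is exponential in $m$.

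**Keywords:** resource allocation, network utility maximization, primal-dual methods, oracle complexity, variance reduction, lower bounds.

## 1. Introduction

### 1.1. Motivation

In price-based congestion control [2, 3], the network learns about its users by posting prices and observing the requested rates. When the users are many, the number of these responses is a natural measure of the cost of a method.

Vorontsova, Gasnikov, Dvurechensky, Ivanova and Pasechnyuk [1] analysed four methods in this setting. Their Theorem 1 treats $\mu$-strongly concave utilities. It shows that the primal-dual fast gradient method reaches accuracy $\varepsilon$ in $O(\sqrt{LR^2/\varepsilon})$ iterations, where $L=nm^2/\mu$. Each iteration takes $n$ responses. The table compares this with other bounds for $m\le n$, omitting scale parameters under logarithms.

| Method | Utilities | Responses |
|---|---|---|
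| Fast gradient [1, Theorem 1] | strongly concave | $O(n\sqrt{LR^2/\varepsilon})$ |
| Gradient extrapolation [1, Theorem 4] | strongly concave | $O((n+\sqrt{nLR^2/\varepsilon})\ln(1/\varepsilon))$ |
| Variance reduction [4], dual accuracy | strongly concave | $O(n\ln\ln n+\sqrt{nLR^2/\varepsilon})$ |
| Stochastic subgradient [1, Theorem 2] | concave, Lipschitz | order $\varepsilon^{-2}\ln(1/\varepsilon)$ in $\varepsilon$ |
| Ellipsoids [1, Theorem 3] | concave | $O(nm^2\ln(1/\varepsilon))$ |
| Cutting planes [5], see also [6] | concave | $O(nm\ln(m/\varepsilon))$ |
| Dong et al. [7] | concave | $O(n\ln(n/\varepsilon))$ |
| **Theorem 1 below** | concave | $O(n\ln(n/\varepsilon)/\ln(2n/m))$ |

The best earlier bound known to us is that of Dong, Jiang, Lee, Padmanabhan and Ye [7], developed further in [8]. Their method handles decomposable convex problems. It applies here because each term of the dual function depends on one route price. Their lower bound does not address the case $m\ll n$. Recent interior-point methods [9] address running time and assume access to barriers for the terms.

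A logarithm in the denominator appears in the work of Hannah, Liu, O'Connor and Yin [10]. They obtain $O(n+n\ln(1/\varepsilon)/\ln(2+n/\kappa))$ for smooth strongly convex sums with condition number $\kappa\le n$, and a matching lower bound for oblivious linear methods. Our dual function need be neither smooth nor strongly convex. We show that the number of links can take the place of the condition number, and our lower bounds hold for arbitrary methods.

Several tools have earlier sources. Sampling the error of a known model is the principle of variance reduction [11]. Controlling violations through a sample follows Clarkson [12], and our greedy covering step resembles the argument of Kleitman and Winston [13]. Piecewise linear models on shrinking scales appear in [14], lazy updates in [15], and lower bounds by nested intervals in [16].

### 1.2. Contents

Section 2 states the problem. Section 3 builds a lower model of the dual function and an accuracy certificate. Section 4 gives the method and the upper bound. Section 5 gives the lower bounds. The longer proofs are in the Appendix.

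## 2. Problem statement

Let $C\in\{0,1\}^{m\times n}$ be a routing matrix with nonzero columns $C_k$, and let $b>0$ be the vector of capacities. The problem is
$$U^*=\max\Big\{U(x)=\sum_{k=1}^n u_k(x_k):\ Cx\le b,\ x\ge0\Big\},$$
where each $u_k:\mathbb R_+\to[-\infty,\infty)$ is concave and upper semicontinuous. Put
$$f_k(p)=\max_{x\ge0}\{u_k(x)-px\},\qquad \varphi(\lambda)=\langle b,\lambda\rangle+\sum_k f_k(\langle C_k,\lambda\rangle).$$
We assume that the maximum is attained for $p\ge0$. The *response* $x_k(p)$ is a maximizer chosen by any fixed rule, and it is nonincreasing in $p$. As in [1], we assume that $\varphi(\lambda^*)=U^*$ for some $\lambda^*\ge0$ with $\|\lambda^*\|_2\le R$. A vector $\hat x\ge0$ is an *$\varepsilon$-solution* if
$$U^*-U(\hat x)\le\varepsilon,\qquad \|(C\hat x-b)_+\|_2\le\varepsilon/R. \tag{1}$$

A method knows $C,b,R,\varepsilon$. In one *query* it chooses a user $k$ and link prices $\lambda\ge0$, and observes $x_k(\langle C_k,\lambda\rangle)$. This is the oracle of the stochastic methods of [1]. Since $C_k\ne0$, any route price $p\ge0$ can be posted. Define
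$$\Lambda=\{\lambda\ge0:\|\lambda\|_2\le2R\},\qquad P=2R\sqrt m,\qquad \Delta=P\sum_k\big(x_k(0)-x_k(P)\big).$$
For $\lambda\in\Lambda$ all route prices lie in $[0,P]$.

### 2.1. Strongly concave utility functions

If $u_k$ is $\mu$-strongly concave, then $x_k(\cdot)$ is $1/\mu$-Lipschitz. Hence
$$\Delta\le 4nmR^2/\mu\le4LR^2. \tag{2}$$

### 2.2. Concave utility functions

If all rates are at most $X$, then
$$\Delta\le2n\sqrt m\,RX. \tag{3}$$
Rates can always be capped at $X=\max_jb_j$. This preserves the feasible set and the optimality of $\lambda^*$, and it ensures that responses exist, for example for $u_k=\ln x$.

### 2.3. The duality gap

In Sections 3 and 4 we restrict $u_k$ to $[x_k(P),x_k(0)]$. This changes neither $f_k$ nor $x_k$ on $[0,P]$. The response extends by $x_k(p)=x_k(0)$ for $p<0$ and $x_k(p)=x_k(P)$ for $p>P$. Now $f_k$ is convex and finite on $\mathbb R$, with subgradient $-x_k(p)$. Put
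$$\operatorname{gap}(\lambda)=\varphi(\lambda)-U^*,\qquad F(x)=U(x)+\min_{\lambda\in\Lambda}\langle\lambda,b-Cx\rangle=U(x)-2R\|(Cx-b)_+\|_2 .$$

**Proposition 1.** *We have $\max F=U^*$, and $F(x)\ge U^*-\varepsilon$ implies (1). In particular, a maximizer $x^*$ of $F$ is an optimal allocation. The convex functions $G_k(p)=f_k(p)+px_k^*-u_k(x_k^*)$ are nonnegative and satisfy*
$$\sum_kG_k(\langle C_k,\lambda\rangle)\le\operatorname{gap}(\lambda),\qquad\lambda\in\Lambda. \tag{4}$$

**Proof.** The minimax theorem gives $\max F=\min_\Lambda\varphi=U^*$. From $\varphi(\lambda^*)=U^*$ we get $U(x)\le U^*+R\|(Cx-b)_+\|_2$. Together with $F(x)\ge U^*-\varepsilon$ this gives (1). Finally,
$$\varphi(\lambda)-\sum_kG_k(\langle C_k,\lambda\rangle)=U(x^*)+\langle\lambda,b-Cx^*\rangle\ge U^*. \qquad\square$$

## 3. A lower model of the dual function

Assume $m\le n$. If $m>n$, replace $m$ by $n$ in $W$ and in the sample sizes below; there it serves only as a bound on the rank of $C$. Set
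$$W=\max\{34,\lfloor(n/m)^{1/52}\rfloor\},\qquad h_j=PW^{-j}.$$

### 3.1. Ladders of prices

A *bracket of level $j$* for user $k$ at price $p$ is an interval $[o-2h_j,o+2h_j]$, with $|o-p|\le h_j$, at whose ends the responses are known. Its *area* is
$$3h_j\big(x_k(o-2h_j)-x_k(o+2h_j)\big).$$
Each end is at distance between $h_j$ and $3h_j$ from $p$. So brackets of consecutive levels at $p$ are nested, and the area falls by a factor of at least $W$ per level. A *ladder* at $p$ with tolerance $\nu$ consists of the response $x_k(p)$ and brackets of levels $0,\dots,J$, the last of area at most $\nu$.

Fix $\lambda^0\in\Lambda$, and suppose each user has such a ladder at $p_k=\langle C_k,\lambda^0\rangle$. A *side* is a pair $i=(k,\sigma)$ with $\sigma=\pm1$. Define
$$t_i(\lambda)=\sigma\langle C_k,\lambda-\lambda^0\rangle,\qquad y_i(t)=\sigma\big(x_k(p_k)-x_k(p_k+\sigma t)\big),\quad t\ge0.$$
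The function $y_i$ is nondecreasing, vanishes at $0$, and is constant for $t\ge P$.

The *rungs* of side $i$ are $0$ and the distances from $p_k$ to the bracket ends in direction $\sigma$. Consecutive positive rungs have ratio at most $3W$, and the last rung is at least $P$.

Call each $z\in(0,y_i(P)]$ a *unit* of side $i$, and put
$$q_i(z)=\inf\{t\ge 0:y_i(t)\ge z\},\qquad r_i(z)=\min\{\text{rungs }t:y_i(t)\ge z\}.$$
Thus $q_i(z)$ is the unknown price change at which the unit reacts, and $r_i(z)$ is a known upper bound for it. Let $e_i(z)=r_i(z)$ when $r_i(z)$ is the first positive rung, and let $e_i(z)=0$ otherwise. Then
$$q\le r\le3Wq+e,\qquad \sum_i\int e_i(z)\,dz\le n\nu. \tag{5}$$

For a family of functions $w=(w_i)$ on the units, define
$$\Psi[w](\lambda)=\langle g,\lambda-\lambda^0\rangle+\sum_i\int\big(t_i(\lambda)-w_i(z)\big)_+dz,\qquad g=b-\sum_kC_kx_k(p_k).$$
This expression is nonincreasing in $w$. Since $\int_0^ty_i(s)\,ds=\int(t-q_i(z))_+dz$ for $t\ge0$, we have $\Psi[q]=\varphi-\varphi(\lambda^0)$.

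For $\kappa\ge1$ and $\gamma\ge0$, the inequality $(t-\kappa q-\gamma e)_+\ge\kappa(t/\kappa-q)_+-\gamma e$ gives
$$\Psi[\kappa q+\gamma e](\lambda)\ge\kappa\Big(\varphi\Big(\lambda^0+\frac{\lambda-\lambda^0}{\kappa}\Big)-\varphi(\lambda^0)\Big)-\gamma n\nu. \tag{6}$$

### 3.2. Accuracy certificate

The ladders determine the number $\widehat\Gamma=-\min_\Lambda\Psi[r]$.

**Lemma 1.** *We have $\operatorname{gap}(\lambda^0)\le\widehat\Gamma\le3W\operatorname{gap}(\lambda^0)+n\nu$. If $\lambda^0=0$, then $\widehat\Gamma\le\Delta$. A $\widehat\Gamma$-solution can be computed without further queries.*

**Proof.** The first inequality follows from $\Psi[r]\le\Psi[q]$. The second follows from (5) and (6) with $\kappa=3W$, $\gamma=1$. If $\lambda^0=0$, feasibility of $x^*$ gives
$$\Psi[r](\lambda)\ge\langle g,\lambda\rangle\ge\sum_k\langle C_k,\lambda\rangle(x_k^*-x_k(0))\ge-\Delta .$$

For $t\ge0$ and $\sigma=\pm1$, define
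$$\underline f_k(p_k+\sigma t)=f_k(p_k)-\sigma t\,x_k(p_k)+\int(t-r_{(k,\sigma)}(z))_+dz .$$
This is a convex piecewise linear minorant of $f_k$ on $\mathbb R$, known up to an additive constant. So $\underline u_k(x)=\inf_p\{\underline f_k(p)+px\}$ is a minorant of $u_k$, also known up to a constant.

Let $\underline F$ be $F$ with $\underline u_k$ in place of $u_k$, and let $\hat x$ maximize it. By the minimax theorem,
$$F(\hat x)\ge\underline F(\hat x)=\varphi(\lambda^0)-\widehat\Gamma\ge U^*-\widehat\Gamma.$$
Proposition 1 completes the proof. $\square$

## 4. The stochastic ladder method

The method works in stages. A stage starts with a point $\lambda^0\in\Lambda$, a number $\Gamma$, and ladders at $\lambda^0$ such that
$$\nu\le\Gamma/n,\qquad \operatorname{gap}(\lambda^0)\le\widehat\Gamma\le\Gamma. \tag{7}$$
Its aim is to divide $\Gamma$ by $W$ using $O(n)$ queries.

Refining every ladder would be too costly. Instead we use the fact that the error of the model is an integral of indicators of half-spaces in $\lambda$. It can therefore be estimated by sampling, uniformly in $\lambda$, away from the steep parts of the response curves. Algorithm 1 cuts off the steep parts. Algorithm 2 samples the rest and refines the few sides on which its iterates pass the cut-off.

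### 4.1. Description of the method

Put
$$T=W^4,\qquad\delta=W^{-3},\qquad\eta=W^{-8},\qquad\zeta=W^{-20}.$$
Let $c_0$ be the absolute constant of Lemma 5 in the Appendix.

A *cell* is the interval between consecutive rungs. A unit $z$ belongs to the cell ending at $r_i(z)$. Divide each cell into $T$ equal parts, and call the division points, including the rungs, *marks*. Let $q_i^+(z)$ be the first mark with $y_i\ge z$. Then
$$q\le q^+\le\min\{r,\ q+r/T\}. \tag{8}$$
To *open* a cell is to query all its marks. This reveals $q^+$ on its units.

Let $v_i(\lambda)$ be the last mark, and $\underline v_i(\lambda)$ the last rung, strictly below $t_i(\lambda)$. Both are $0$ if $t_i(\lambda)\le0$. Define the nondecreasing function
$$a_i(t)=\int_0^{y_i(t)}r_i(z)\,dz.$$
It is known at the rungs, and one query determines it at any other point.

Call $t$ *light* if $a_i(t)\le2W^{21}\Gamma/n$, and let $\theta_i$ be the last light mark. Let $l_i$ be the last light rung. Let $l_i'$ be the last mark before the next rung, or $l_i'=l_i$ if there is no next rung. Then $\theta_i$ is one of the at most $T$ marks in the known interval $[l_i,l_i']$.

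**Algorithm 1** (choice of cut-offs).

1. Draw $\lceil(200c_0)^2m/\zeta^2\rceil$ sides independently and uniformly, and find their $\theta_i$ by querying. Let $\hat\beta(\lambda)$ be the fraction of drawn sides with $v_i(\lambda)>\theta_i$.
2. Set $H_i=l_i$ for all sides.
3. While some $\lambda\in\Lambda$ with $\hat\beta(\lambda)\le2\zeta$ satisfies $\min\{v_i(\lambda),l_i'\}>H_i$ for more than $2\eta n$ sides, raise $H_i$ to this minimum on those sides.
4. Query every $H_i$. If it is not light, reset $H_i=l_i$.

Step 3 makes no queries. Afterwards the method knows the set
$$\mathcal A=\Big\{\lambda\in\Lambda:\ \#\{i:v_i(\lambda)>H_i\}\le10\eta n,\ \ \sum_ia_i(\underline v_i(\lambda))\le4W\Gamma\Big\},$$
which always contains $\lambda^0$.

**Algorithm 2** (price update). Start with $Y_i=y_i(H_i)$ and no open cells. For $\ell=1,\dots,T$, do the following.

1. Put $\bar w_i(z)=q_i^+(z)$ if $z>Y_i$ and the cell of $z$ is open. Otherwise put $\bar w_i(z)=r_i(z)$.
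2. Let $A$ be the total area of $\{(i,z,s):0<z\le Y_i,\ 0<s<r_i(z)\}$. Draw $\lceil(1000c_0)^2mW^{48}\rceil$ independent uniform points of this set, and query $y_i(s)$ at each. Define
$$\widehat\Psi(\lambda)=\Psi[\bar w](\lambda)+A\cdot\big(\text{fraction of drawn points with }y_i(s)\ge z,\ t_i(\lambda)>s\big).$$
If $A=0$, omit the sampling and the last term.
3. Choose $\lambda^\ell\in\mathcal A$ with $\widehat\Psi(\lambda^\ell)\le\inf_{\mathcal A}\widehat\Psi+\delta\Gamma$.
4. For every side, set $Y_i=\max\{Y_i,y_i(\underline v_i(\lambda^\ell))\}$. If $v_i(\lambda^\ell)>H_i$, open the cell starting at $\underline v_i(\lambda^\ell)$.

Return $\tilde\lambda=\lambda^0+(\bar\lambda-\lambda^0)/(1+6\delta)$, where $\bar\lambda=\frac1T\sum_{\ell=1}^T\lambda^\ell$.

**Algorithm 3** (stochastic ladder method).

1. Query all users at $0$ and $P$. Set $\lambda^0=0$ and $\Gamma=\Delta+\varepsilon$. Build ladders, stopping each at the first area at most $\Gamma/n$.
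2. While $\Gamma>\varepsilon$, perform a stage:
   - Run Algorithms 1 and 2, and put $\lambda'=(1-\delta)\tilde\lambda+\delta\lambda^0$.
   - Move each ladder to $p_k'=\langle C_k,\lambda'\rangle$. First query $p_k'$. Then, for $j=0,1,\dots$, keep the old bracket of level $j$ if it exists and its midpoint is within $h_j$ of $p_k'$; otherwise query a new bracket with midpoint $p_k'$. Stop at the first area at most $\Gamma/(nW^2)$, and discard deeper brackets.
   - Set $\lambda^0=\lambda'$, compute the new $\widehat\Gamma$, and replace $\Gamma$ by $\max\{\Gamma/W,\widehat\Gamma\}$.
3. Return the allocation of Lemma 1.

By Lemma 1, condition (7) holds initially and after every stage.

**Remark.** Like the ellipsoid method of [1], this method needs a coordinator. Its searches over $\lambda$ can be done by enumerating the faces of a hyperplane arrangement. On each face the counts are constant and the objective is affine. For fixed $m$ the number of faces is polynomial in $n$ and $\ln(2+\Delta/\varepsilon)$, but the exponent grows with $m$. The absolute constants are very large.

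### 4.2. Convergence rate estimate

The analysis rests on three lemmas, proved in the Appendix. In Lemmas 2 and 3, probabilities are conditional on the history before the stage.

**Lemma 2.** *Algorithm 1 makes $O(n)$ queries and always gives $\sum_ia_i(H_i)\le4W^{21}\Gamma$. With probability at least $0.995$, we have $\lambda^*\in\mathcal A$.*

**Lemma 3.** *Algorithm 2 makes $O(n)$ queries and always gives $\operatorname{gap}(\tilde\lambda)\le11W^{21}\Gamma$. With probability at least $0.99$, we have $\operatorname{gap}(\tilde\lambda)\le10\delta\Gamma$.*

**Lemma 4.** *On every run, building the ladders and moving them through $S$ stages takes $O(n(S+1))$ queries.*

**Theorem 1.** *For every $\varepsilon>0$, Algorithm 3 stops almost surely, and its output is always an $\varepsilon$-solution. Its number of queries $N$ satisfies*
$$\mathbb EN\le c\,n\left(1+\frac{\ln(1+\Delta/\varepsilon)}{\ln(2+n/m)}\right), \tag{9}$$
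*where $c$ is an absolute constant. For any $\alpha\in(0,1)$, with probability at least $1-\alpha$, the number $N$ is at most the right side of (9) plus $c\,n\ln(1/\alpha)$.*

**Proof.** Correctness follows from (7) and Lemma 1. By Lemmas 2–4, a run of $S$ stages makes $O(n(S+1))$ queries. It remains to bound $S$.

By Lemma 3 and convexity, $\operatorname{gap}(\lambda')\le11\delta\Gamma$ with probability at least $0.99$. In that case Lemma 1 bounds the new certificate by
$$3W\cdot11\delta\Gamma+\Gamma/W^2=34\Gamma/W^2\le\Gamma/W.$$
In every case $\operatorname{gap}(\lambda')\le11W^{21}\Gamma$, so the new certificate is at most $33W^{22}\Gamma+\Gamma/W^2\le W^{23}\Gamma$.

Let $Z=\exp\big(\tfrac1{23}\log_W(\Gamma/\varepsilon)\big)$. In conditional expectation, a stage multiplies $Z$ by at most $e^{-1/23}+0.01e<0.99$. The method continues only while $Z>1$. Therefore
$$\mathbb P(S>s)\le0.99^s\exp\big(\tfrac1{23}\log_W(1+\Delta/\varepsilon)\big).$$
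Both claims follow, since $\ln W=\Omega(\ln(2+n/m))$. $\square$

Under the assumptions of [1, Theorem 1], inequality (2) turns (9) into
$$O\left(n+\frac{n\ln(1+LR^2/\varepsilon)}{\ln(2+n/m)}\right)$$
responses, in place of $O(n\sqrt{LR^2/\varepsilon})$. The method does not need to know $\mu$.

## 5. Lower bounds

Consider the class of problems with $n$ users, $m\le n$ links, rates in $[0,X]$ and $\|\lambda^*\|_2\le R$.

**Theorem 2.** *There is an absolute constant $c'>0$ such that the following hold for $\varepsilon\le10^{-14}RX$.*

*(a) Let $n\ge2$. Suppose a randomized method finds an $\varepsilon$-solution with probability at least $2/3$ on every problem of the class. Then on some problem*
$$\mathbb EN\ge c'\,\frac{n\ln(nRX/\varepsilon)}{\ln(2n/m)}.$$

*(b) Let $n\ge4$. A deterministic method that always finds an $\varepsilon$-solution makes at least $c'n\ln(nRX/\varepsilon)$ queries on some problem.*

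*Both bounds hold even if each query also returns $u_k(x_k(p))$, and even for smooth strongly concave utilities with condition number $3$.*

The proof is in the Appendix. Combining (3), Theorem 1 and Theorem 2(a) gives the exact order.

**Corollary.** *For $n\ge2$, $m\le n$ and $\varepsilon\le10^{-14}RX$, the optimal worst-case expected number of responses is $\Theta\big(n\ln(nRX/\varepsilon)/\ln(2n/m)\big)$.*

For example, let $m\le n^{0.99}$ and $\varepsilon=RXn^{-s}$, with $s>0$ fixed and $n\to\infty$. Then $\Theta(n)$ responses are necessary and sufficient, whereas deterministic methods need $\Omega(n\ln n)$.

## 6. Conclusion

In the worst case, a constant number of responses per user reduces the error by a power of $2n/m$, and no more. The cost has the same order for arbitrary concave utilities as for well-conditioned ones. The gain of $\ln(2n/m)$ over [7] requires randomization.

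We do not know whether the optimal number of responses can be attained with computation polynomial in both $n$ and $m$, or without a coordinator. The main obstacle to polynomial time is step 3 of Algorithm 1.

## Appendix

### Auxiliary results

**Lemma 5** (see [17, Theorem 8.3.23]). *Let $(a_j,\tau_j)$, $j=1,\dots,N$, be independent copies of a random pair $(a,\tau)\in\mathbb R^m\times\mathbb R$. Then, for an absolute constant $c_0$,*
$$\mathbb E\sup_{h\in\mathbb R^m}\Big|\frac1N\#\{j:\langle a_j,h\rangle>\tau_j\}-\mathbb P\{\langle a,h\rangle>\tau\}\Big|\le c_0\sqrt{m/N}.$$

This is the uniform deviation bound for a class of half-spaces, whose Vapnik–Chervonenkis dimension is at most $m+1$.

**Lemma 6.** *Under (7), we have $\sum_ia_i(v_i(\lambda^*))\le4W\Gamma$.*

**Proof.** Only sides with $t^*=t_i(\lambda^*)>0$ contribute, and each user has at most one such side. Fix one, and put $v=v_i(\lambda^*)<t^*$ and $\psi(t)=G_k(p_k+\sigma t)$.

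The function $\psi$ is convex and nonnegative, and $\psi(t^*)=0$ by (4). It has a subgradient of the form $\psi'(t)=y_i(t)+\mathrm{const}$, and $\psi'(v)\le0$ because $v<t^*$. Hence
$$\int_0^{y_i(v)}q_i(z)\,dz=\int_0^v\big(y_i(v)-y_i(s)\big)ds=v\psi'(v)+\psi(0)-\psi(v)\le G_k(p_k).$$
By (4), (5) and (7), the sum in the lemma is at most $3W\Gamma+\Gamma$. $\square$

### Proof of Lemma 2

Step 1 makes $O(mW^{44})=O(n)$ queries, and step 4 makes $2n$. All final $H_i$ are light, which gives the bound on $\sum_ia_i(H_i)$.

Let $\beta(\lambda)$ be the fraction of all $2n$ sides with $v_i(\lambda)>\theta_i$. Each such side has $a_i(v_i(\lambda))>2W^{21}\Gamma/n$. So Lemma 6 gives $\beta(\lambda^*)\le\zeta$.

The condition $v_i(\lambda)>\theta_i$ says that $t_i(\lambda)$ exceeds the mark following $\theta_i$. It never holds if there is no such mark. It is therefore a half-space condition on $\lambda$. By Lemma 5 and Markov's inequality, $\sup_\Lambda|\hat\beta-\beta|\le\zeta$ with probability at least $0.995$. Assume this event. Then $\hat\beta(\lambda^*)\le2\zeta$, and every $\lambda$ used in step 3 has $\beta(\lambda)\le3\zeta$.

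Each pass of step 3 advances more than $2\eta n$ of the $H_i$ by at least one mark. Each $H_i$ can advance fewer than $T$ times, so there are at most $T/\eta$ passes. A side is reset only if $v_i(\lambda)>\theta_i$ for one of the vectors used. The number of reset sides is thus at most
$$(T/\eta)\cdot3\zeta\cdot2n=6\eta n .$$

Consider a side that is not reset and has $v_i(\lambda^*)>H_i$. There are two possibilities.

- It has $v_i(\lambda^*)>\theta_i$. There are at most $2\zeta n$ such sides.
- It has $v_i(\lambda^*)\le\theta_i\le l_i'$, so that $\min\{v_i(\lambda^*),l_i'\}>H_i$. There are at most $2\eta n$ such sides, because step 3 has stopped.

Altogether at most $10\eta n$ sides have $v_i(\lambda^*)>H_i$. The second condition defining $\mathcal A$ follows from Lemma 6 and $\underline v_i\le v_i$. $\square$

### Proof of Lemma 3

*Number of queries.* Sampling takes $O(mW^{52})=O(n)$ queries. Since $\lambda^\ell\in\mathcal A$, opening cells takes at most $T\cdot10\eta n\cdot T=10n$.

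*Sampling error.* By Lemma 2 and the second condition defining $\mathcal A$, at every step
$$A\le4W^{21}\Gamma+T\cdot4W\Gamma\le5W^{21}\Gamma.$$
At step $\ell$, define $w^\ell_i(z)=q_i(z)$ for $z\le Y_i$, and $w_i^\ell(z)=\bar w_i(z)$ otherwise. Then $q\le w^\ell\le r$. For every real $t$,
$$(t-q_i(z))_+-(t-r_i(z))_+=\int_0^{r_i(z)}\mathbf 1\{y_i(s)\ge z,\ t>s\}\,ds .$$
So $\widehat\Psi$ is an unbiased estimate of $\Psi[w^\ell]$, given the past. Each drawn point contributes the indicator of a half-space in $\lambda$, possibly empty.

Let $E_\ell=\sup_\Lambda|\widehat\Psi-\Psi[w^\ell]|$ and $\bar E=\frac1T\sum_\ell E_\ell$. The bound $E_\ell\le A$ and Lemma 5 give
$$\bar E\le5W^{21}\Gamma\ \text{ always},\qquad \mathbb E\bar E\le\delta\Gamma/200. \tag{10}$$
Since $\Psi[w^\ell]\le\Psi[q]$, step 3 yields, for every $\lambda\in\mathcal A$,
$$\frac1T\sum_\ell\Psi[w^\ell](\lambda^\ell)\le\varphi(\lambda)-\varphi(\lambda^0)+2\bar E+\delta\Gamma. \tag{11}$$

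*Averaging.* Fix a unit $z$ of a side $i$. Write $t^\ell=t_i(\lambda^\ell)$, and omit $i$ and $z$ from $q^+$, $r$ and $w^\ell$. We claim that if $t^\ell>q^+$, then $w^{\ell'}\le q^+$ for all $\ell'>\ell$.

This is clear if $z\le Y_i$ after step $\ell$. Otherwise $z>y_i(H_i)$ and $z>y_i(\underline v_i(\lambda^\ell))$. The first inequality gives $v_i(\lambda^\ell)\ge q^+>H_i$, so the cell starting at $\underline v_i(\lambda^\ell)$ is opened. Its right end is at least $t^\ell>q^+$. Together with the second inequality, this shows that it is the cell of $z$. The claim follows.

Consequently $(t^\ell-w^\ell)_+\ge t^\ell-q^+$ at every step, except possibly the first one with $t^\ell>q^+$. At that step the left side is at least $t^\ell-r$. By (8),
$$\frac1T\sum_\ell(t^\ell-w^\ell)_+\ge\big(t_i(\bar\lambda)-q^+-r/T\big)_+\ge\big(t_i(\bar\lambda)-q-2r/T\big)_+ .$$
By (5), $q+2r/T\le\kappa q+(2/T)e$ with $\kappa=1+6\delta$. Integrate over all units and apply (6), using $2n\nu/T\le\delta\Gamma$:
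$$\frac1T\sum_\ell\Psi[w^\ell](\lambda^\ell)\ge\kappa\big(\varphi(\tilde\lambda)-\varphi(\lambda^0)\big)-\delta\Gamma .$$
Combine this with (11), and use $1-1/\kappa\le6\delta$ and $\operatorname{gap}(\lambda^0)\le\Gamma$. We obtain
$$\operatorname{gap}(\tilde\lambda)\le\operatorname{gap}(\lambda)+8\delta\Gamma+2\bar E\qquad\text{for all }\lambda\in\mathcal A.$$

Taking $\lambda=\lambda^0$ and using (10) gives the bound that always holds. By Lemma 2, (10) and Markov's inequality, with probability at least $0.99$ we have both $\lambda^*\in\mathcal A$ and $\bar E\le\delta\Gamma$. Taking $\lambda=\lambda^*$ then gives $\operatorname{gap}(\tilde\lambda)\le10\delta\Gamma$. $\square$

### Proof of Lemma 4

Initially the areas of level $0$ sum to $3\Delta\le3\Gamma$. A ladder whose first area is $a$ has at most $2+\log_W(1+na/\Gamma)$ levels. By Jensen's inequality, the initial ladders have at most $3n$ brackets in total.

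Fix a user and a stage. Let $p,\tilde p,p'$ be the route prices at $\lambda^0,\tilde\lambda,\lambda'$, and put
$$d=|p'-p|,\qquad M_k=G_k(p)+G_k(\tilde p),\qquad \nu'=\Gamma/(nW^2).$$
Let $J$ be the last old level. Let $j_0$ be the first $j$ such that $h_j<d$ or $j>J$.

*Deep levels.* We claim that any bracket at $p'$ of level $j_0+4$ has area at most $2M_k+\Gamma/n$.

Suppose first that $h_{j_0}\ge d$. Then $j_0=J+1$, and a bracket of this level at $p'$ lies within $4h_{J+1}\le h_J$ of $p$. It is contained in the last old bracket, so its area is at most $\Gamma/n$. Deeper brackets have no larger area.

Suppose now that $h_{j_0}<d$. The interval $[p'-\delta d,p'+\delta d]$ lies between $p$ and $\tilde p$, so $0\le G_k\le M_k$ on it. On its middle half, the subgradient $x_k^*-x_k(\cdot)$ of $G_k$ is therefore at most $2M_k/(\delta d)$ in absolute value. Since $3h_{j_0+4}\le\delta d/2$, the bracket lies in this middle half and has area at most $2M_k$. This proves the claim.

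It follows that the new ladder has at most
$$b_k'=6+\log_W\big(1+(2M_k+\Gamma/n)/\nu'\big)$$
levels $j\ge j_0$.

*Shallow levels.* Let $\Phi_k=\sum_{j\le J}|p-o_j|/h_j$, where $o_j$ are the midpoints, and let $\Phi_k'$ be the same quantity for the new ladder. Each term is at most $1$. Moving from $p$ to $p'$ increases the terms with $j<j_0$ by at most $\sum_{j<j_0}d/h_j\le2$ in total. A bracket of such a level is replaced only when its term exceeds $1$, and the term then becomes $0$. Each level $j\ge j_0$ of the new ladder either is new and has term $0$, or is kept and has term at most $1$. Hence
$$\#\{\text{new brackets}\}+\Phi_k'\le\Phi_k+2+b_k'. \tag{12}$$

By (4) and Lemma 3, $\sum_kM_k\le12W^{21}\Gamma$ on every run. Jensen's inequality then gives $\sum_kb_k'\le30n$. Initially $\sum_k\Phi_k\le3n$. Summing (12) over users and stages bounds the number of new brackets by $3n+32nS$. Each bracket costs two queries, and the points $p_k'$ cost $n$ per stage. $\square$

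### Proof of Theorem 2

*The hard problems.* First consider one link of capacity $K/2$ with $K\ge2$ users, and let rates and prices lie in $[0,1]$. Let $\chi$ be the even piecewise linear function that equals $1$ on $[0,1/4]$, $-1$ at $1/2$, and $0$ on $[1,\infty)$, and is linear in between. Then $|\chi'|\le8$ and $\int\chi=0$.

For a parameter $\omega\le1/64$, put
$$\rho_l=\frac{\omega^l}2,\qquad D=\left\lfloor\frac{\ln(nRX/\varepsilon)}{4\ln(1/\omega)}\right\rfloor.$$
The assumption on $\varepsilon$ gives
$$\rho_D^2\ge\frac14\sqrt{\frac{\varepsilon}{nRX}}\ge\frac{10^7\,\varepsilon}{4\sqrt n\,RX}. \tag{13}$$

Choose *digits* $\xi_{kl}\in[-1/16,1/16]$ for $0\le l\le D$, and let $\bar\xi_l$ be their mean over the $K$ users. Define $o_0=1/2$, $o_{l+1}=o_l+\rho_l\bar\xi_l$, $I_l=(o_l-\rho_l,o_l+\rho_l)$, and
$$x_k(p)=1-p+\sum_{l=0}^D\rho_l\xi_{kl}\,\chi\Big(\frac{p-o_l}{\rho_l}\Big),\qquad0\le p\le1 .$$
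The function $\chi((p-o_l)/\rho_l)$ equals $1$ on $I_{l+1}$. So at almost every point at most one term of the sum has nonzero slope. Thus $x_k$ decreases from $1$ to $0$ with slope in $[-3/2,-1/2]$.

Let $u_k'$ be the inverse function of $x_k$, with $u_k(0)=0$. Then $u_k$ is $2/3$-strongly concave and $u_k'$ is $2$-Lipschitz. Its response is $x_k(p)$ on $[0,1]$ and $0$ for $p>1$. The price $o_{D+1}$ fills the link exactly, so
$$x_k^*=\frac12+\sum_{l=0}^D\rho_l(\xi_{kl}-\bar\xi_l). \tag{14}$$

We have $u_k(x_k(p))=px_k(p)+\int_p^1x_k(s)\,ds$. Since $\int\chi=0$, this gives a *locality property*: the term of level $l$ contributes to the answer at $p$, including the utility value, only if $p\in I_l$.

Take $m'\le m$ such links with disjoint sets of users, and leave the other links unused. Give any remaining users the utility $-x^2/2$ on the first link; they always request zero. Multiply rates by $X$ and prices by $R/\sqrt{m'}$. The resulting problem belongs to the class.

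By (1), an $\varepsilon$-solution maximizes $U(x)+\langle\lambda^*,b-Cx\rangle$ to within $2\varepsilon$. Strong concavity then gives, in the unscaled variables,
$$\|\hat x-x^*\|_2^2\le\frac{6\varepsilon\sqrt{m'}}{RX}. \tag{15}$$

*Part (a).* Put
$$m'=\min\{m,\lfloor n/2\rfloor\},\qquad K=\lfloor n/m'\rfloor,\qquad n'=Km',\qquad\omega=\frac1{128K^2}.$$
Then $2\le K\le3n/m$, $n'\ge n/2$ and $n'/\sqrt{m'}\ge\sqrt n$. Draw all digits independently and uniformly from $\{0,\dots,4K-1\}/(64K)$. If one digit of level $l$ varies and all others are fixed, the $4K$ resulting intervals $I_{l+1}$ are disjoint.

We give the method extra information. Each link has a *phase*, initially $0$. In phase $l$, all digits of that link with level below $l$ have been disclosed. A query $(k,p)$ is handled as follows.

- In phase $l<D$, *test* whether $p\in I_{l+1}$ and disclose the result.
- On a hit, complete the phase and process the same query in the next phase.
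- On a miss, disclose $\xi_{kl}$. Complete the phase if this is its $K$th miss.
- In phase $D$, disclose $\xi_{kD}$.

By locality, the disclosed data determine all answers. Below, the history includes these data and the random bits of the method. We may assume $\mathbb EN<\infty$.

Before any test, some digit of the current level is undisclosed. Condition on the history and on all other digits. Each earlier miss in the phase excludes at most one value of this digit, so it is uniform on at least $3K$ values. At most one value gives a hit. Thus the test hits with probability at most $1/(3K)$.

Let $Q$ be the number of hits. There are at most $N+Q$ tests, so $\mathbb EQ\le(\mathbb EN+\mathbb EQ)/(3K)$, and hence $\mathbb EQ\le\mathbb EN/K$. At most $N/K+Q$ phases are completed.

Let $V$ be the number of disclosed digits of level $D$. Then $V\le N$. A link with such a digit has completed $D$ phases, so $DV\le K(N/K+Q)$. Therefore
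$$(D+1)\,\mathbb EV\le3\,\mathbb EN. \tag{16}$$

Given the final history and all other digits, an undisclosed $\xi_{kD}$ is still uniform. Split its values into pairs that differ by $1/32$. By (14), the two values of $x_k^*$ for a pair differ by at least $\rho_D/64$. So $|\hat x_k-x_k^*|\ge\rho_D/128$ with conditional probability at least $1/2$. Let $B$ be the number of the $n'$ users with such an error. Then
$$\mathbb EB\ge(n'-\mathbb EV)/2.$$

When the method succeeds, (13) and (15) give
$$B\le24\cdot128^2\cdot10^{-7}\sqrt{nm'}\le n'/24.$$
Thus $\mathbb EB\le n'/24+n'/3=3n'/8$, and so $\mathbb EV\ge n'/4\ge n/8$. By (16), $\mathbb EN\ge n(D+1)/24$, and the same bound holds for some fixed choice of digits. Since $\ln(1/\omega)=O(\ln(2n/m))$, this proves (a).

*Part (b).* Take $m'=1$, $K=n$, $\omega=1/64$ and $s=\lfloor n/4\rfloor$. Divide the first $s(D+1)$ queries into blocks $0,\dots,D$ of length $s$. If the method stops early, the later blocks are shorter or empty. We maintain the following condition: before block $l$, the digits of levels below $l$ are fixed, and at most $s$ earlier queries have prices in $I_l$.

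Answer block $l$ as if all remaining digits were zero. Afterwards at most $2s\le n/2$ queries have prices in $I_l$. Call a user *free* if none of these queries was addressed to that user. Set $\xi_{kl}=0$ for all other users. By locality, any choice of digits for the free users preserves all answers given so far.

Let $l<D$. At least half of the users are free. By giving them a common digit in $[0,1/16]$, we can obtain either $\bar\xi_l=0$ or $\bar\xi_l=1/32$. The two corresponding intervals $I_{l+1}$ are disjoint, so one of them contains the prices of at most $s$ queries. Choose that one.

At level $D$, consider two completions. In the first, all digits are zero. In the second, $s$ free users receive $1/16$, another $s$ receive $-1/16$, and the rest receive zero. By (13), (14) and $s\ge n/7$, the squared distance between the two optimal allocations is
$$\frac{s\rho_D^2}{128}>\frac{24\varepsilon}{RX}.$$
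By (15), no vector is an $\varepsilon$-solution of both problems. So the method must make more than $s(D+1)=\Omega(n\ln(nRX/\varepsilon))$ queries. $\square$
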